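\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\He}{H_{\rm eff}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{The Effective Horizon of a Linear System: Joint Safety Certificates for Enlarged Tubes Under Arbitrary I.I.D. Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

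\begin{abstract}
A union bound charges stochastic MPC once for every prediction step and every constraint facet. This paper determines how much of that charge is real. Consider $n$-dimensional linear error dynamics driven by i.i.d.\ disturbances of arbitrary law, with no moment assumption. For a horizon $H$, define $\He=\sum_{t\le H}(1/t+\delta)$, where $\delta$ is the positive part of one minus the smallest eigenvalue modulus. Take any family of two-sided linear constraints, each acting at one time and violated with probability at most $\alpha$. We prove that, after each is widened by a fraction $\gamma$ of its width on both sides, the joint violation probability is at most $C\alpha\He$, where $C=(2/\gamma)^{O(n)}$. The number of constraints plays no role. For fixed $n$ and $\gamma$, this is the exact worst-case order for every system matrix. The same quantity governs calibration: at fixed confidence, the widened convex hull of sampled trajectories has risk $\eps$ after order $\He/\eps$ trajectories, and in the worst case no sooner. Without widening, the bound becomes $O_n(\He\sqrt\alpha)$ for symmetric infinitely divisible disturbances and zero initial error. The square root is necessary, and the symmetry assumption cannot be dropped. The results identify orders of growth; the constants are large.
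\end{abstract}

\begin{IEEEkeywords}
Stochastic MPC, tube MPC, joint chance constraints, maximal inequalities, sample complexity, distribution-free control.
\end{IEEEkeywords}

\section{Introduction}

Tube model predictive control (MPC) plans a nominal trajectory and reserves room around it for the prediction error \cite{Mayne2005}. Under random disturbances, these reserves are usually chosen so that each constraint holds at each step with a prescribed probability \cite{Farina2016,Hewing2020}. Safety of a whole maneuver is then obtained from Boole's inequality \cite{Blackmore2011,CalafioreBridge,Saver2026}. The resulting bound is proportional to the number of steps and facets. It doubles when the same physical system is sampled twice as fast.

Calafiore's collective tube MPC \cite{CalafioreCT} avoids this accounting by calibrating whole error trajectories. Its certificate depends on the number of trajectories that can define the tube; see also \cite{CalafioreExact}. That number is small when the tube shape is fixed beforehand and only a scale is fitted, as is also done in \cite{Song2026}. When all cross-sections are fitted, the standard a priori bound is the number of free parameters \cite{CampiGaratti2008}, which is again steps times facets. A posteriori bounds \cite{CampiGaratti2023} can exploit a small observed complexity, but do not say when it will be small. A basic question behind collective calibration therefore remains. How many of the horizon-constraint blocks really count, and can this number be read from the dynamics without knowing the disturbance law?

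We answer this question for linear dynamics with i.i.d.\ disturbances. If the tube may be widened by any fixed fraction, the number is, up to a factor depending on that fraction and the dimension,
\[
\He\asymp \ln(eH)+H\,\bigl(1-\min_i|\lambda_i|\bigr)_+ ,
\]
where the $\lambda_i$ are the eigenvalues of the error dynamics. The second term counts how many time constants of the most damped mode fit in the horizon. Oscillation frequencies, unstable modes, eigenvector conditioning and the number of facets do not enter.

The closest earlier results restrict the tails of the disturbance. Level-crossing theory relates joint and marginal exceedances of Gaussian processes \cite{Leadbetter1983}. For regularly varying or subexponential noise, corresponding relations hold as the threshold tends to infinity with the law fixed \cite{DavisResnick1985,Rosinski1993}. In control, Liu, Jafarpour and Chen \cite{Liu2025} obtain joint tubes for nonlinear systems by combining a martingale bound on short windows with a union bound across windows. They require Brownian or sub-Gaussian noise with a known variance bound. We use the same division into windows. Our only information about the law, however, is that the given constraints have small marginal risk, and these constraints may change arbitrarily from one step to the next.

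Here \emph{distribution-free} means uniform over the law of one disturbance. Unlike \cite{CalafioreCT}, we restrict dependence in time to what a linear state-space model can generate; with unrestricted dependence, Boole's inequality cannot be improved. Our constants are exponential in the dimension. This is unavoidable in the stated generality, and the constants are not intended for numerical use.

\vspace{.1cm}
\noindent
We establish three results.
\begin{enumerate}
\item Two-sided constraints of marginal risk $\alpha$ have joint risk $O_{n,\gamma}(\alpha\He)$ after enlargement by a fraction $\gamma$. A matching lower bound holds for every system matrix (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item At fixed confidence, every convex tube containing $N$ calibration trajectories has risk $O_{n,\gamma}(\He/N)$ after enlargement. No tuning split or compression property is required, and the order is exact. A version with discards also holds (Theorem~\ref{thm:data}).
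\item Without enlargement, the joint risk is $O_n(\He\sqrt\alpha)$ when the disturbances and initial error are symmetric and infinitely divisible. The exponent $1/2$ is optimal (Theorem~\ref{thm:sqrt}).
\end{enumerate}

\vspace{.1cm}
The proofs use L\'evy's first-passage argument, the Kolmogorov--Rogozin inequality \cite{Petrov1995,Rogozin1961}, and volumetric nets, whose role here is that of the extent-preserving kernels in \cite{Agarwal2004}. The new step is Lemma~\ref{lem:extend}. It transports a chance constraint forward in time by substituting a block of future noise for suitably chosen blocks of past noise.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:extend} develops the substitution argument. Sections~\ref{sec:joint}, \ref{sec:data} and~\ref{sec:sqrt} prove the three results. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope and conclude.

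\section{Problem Setup}\label{sec:setup}
\subsection{Error dynamics and disturbance model}
For the plant $x_{k+1}=Ax_k+Bu_k+w_k$ with ancillary gain $K$, the prediction error satisfies
\begin{equation}
e_{t+1}=Fe_t+w_t,\qquad e_t\in\R^n, \label{eq:dyn}
\end{equation}
with $F=A+BK$ and $e_0=0$. We study \eqref{eq:dyn} under the following standing assumption.

\begin{assumption}[Independent innovations]\label{ass:iid}
$F$ is any real $n\times n$ matrix. The vectors $w_0,w_1,\ldots$ are i.i.d.\ with an arbitrary law. The initial error $e_0$ has an arbitrary law and is independent of them.
\end{assumption}

\begin{remark}[Correlated disturbances]
Colored noise generated by a linear filter, and an additive random bias that is constant over an episode, are covered by adjoining their states to $e_t$. This includes the correlated Student-$t$ benchmark of \cite{CalafioreCT}. The dimension and eigenvalues are then those of the augmented matrix. Some restriction on dependence is needed, since the choice $w_t=e_{t+1}-Fe_t$ realizes any trajectory law.
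\end{remark}

\subsection{Slabs, tubes, and enlargement}
For a nonempty compact convex set $S$ and $\gamma\ge0$, put
\[
S^\gamma:=S+\gamma(S-S),
\]
where $S-S=\{x-y:x,y\in S\}$. An interval thus gains a fraction $\gamma$ of its length at each end. Enlargement preserves inclusions, commutes with linear maps, and satisfies
\begin{equation}
(S^{a})^{b}=S^{a+b+2ab}. \label{eq:compose}
\end{equation}

A \emph{slab} is a triple $\theta=(t,c,J)$ with $1\le t\le H$, $c\in\R^n$ and $J$ a compact interval. Its \emph{marginal risk} is $\Pp\{c^\top e_t\notin J\}$. A \emph{tube} is a sequence $\cS=(\cS_1,\ldots,\cS_H)$ of nonempty compact convex sets. Its \emph{section risks} are $\Pp\{e_t\notin\cS_t\}$, and its \emph{joint risk} is
\[
R(\cS):=\Pp\{e_t\notin\cS_t\text{ for some }1\le t\le H\}.
\]
The tube $\cS^\gamma$ has sections $\cS_t^\gamma$. By separation, it is the intersection of the enlarged slabs $(t,c,(c^\top\cS_t)^\gamma)$.

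Violating a slab is an open condition on the trajectory. Any union of such events is therefore a countable union, and bounds for finite families extend to arbitrary families. A slab of zero width can be replaced by all slabs of positive width containing it. A slab of positive width can be rescaled to a \emph{unit slab}, with $J$ of length one. We use these reductions without further comment.

\subsection{The effective horizon}
\begin{definition}[Effective horizon]
Let $\rho$ be the smallest modulus of an eigenvalue of $F$, and let $\delta:=\max\{0,1-\rho\}$. The effective horizon is
\[
\He:=\sum_{t=1}^H\Bigl(\frac1t+\delta\Bigr).
\]
\end{definition}

Suppose that $F=e^{\Delta F_c}$ samples a continuous-time system whose fastest decay rate is $\sigma\ge0$, over a duration $T=H\Delta$. Then $\He\le1+\ln(T/\Delta)+\sigma T$, whereas Boole's factor is $T/\Delta$ times the number of facets.

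\section{Extending a Chance Constraint in Time}\label{sec:extend}
\subsection{Many directions at one time}
Write $\aco V:=\conv(V\cup-V)$, and let $0<\eta\le1/2$. A finite set $V$ spanning at most $d$ dimensions has a subset $V_0$ with
\begin{equation}
|V_0|\le(3/\eta)^d,\qquad V\subseteq V_0+\eta\aco V. \label{eq:net}
\end{equation}
To see this, take a maximal $\eta$-separated subset in the norm with unit ball $\aco V$ and compare volumes. For every linear functional $\phi$, it follows that
\begin{equation}
\max_V|\phi|\le\frac{\max_{V_0}|\phi|}{1-\eta}\le(1+2\eta)\max_{V_0}|\phi|. \label{eq:netmax}
\end{equation}

\begin{lemma}[Reduction of directions]\label{lem:static}
Let $X$ be a random vector in $\R^n$, let $0<\eta\le1/2$, and put $L_\eta:=(3/\eta)^{n+1}$.

\emph{(i)} If every pair $(c,J)$ in a family satisfies $\Pp\{c^\top X\notin J\}\le\alpha$, then $\Pp\{\exists(c,J):c^\top X\notin J^\eta\}\le L_\eta\alpha$.

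\emph{(ii)} If $X,X_1,\ldots,X_N$ are i.i.d., then
\[
\Pp\{X\notin(\conv\{X_1,\ldots,X_N\})^\eta\}\le L_\eta/(N+1).
\]
\end{lemma}

\begin{proof}
For (i), write each constraint as $|v^\top(X,1)|\le1$ with $v\in\R^{n+1}$. Its enlargement is $|v^\top(X,1)|\le1+2\eta$. By \eqref{eq:netmax}, a fixed subfamily of at most $L_\eta$ constraints implies all the enlarged ones. A union bound over this subfamily gives (i).

For (ii), append a coordinate $1$ to each of the $N+1$ points and apply \eqref{eq:netmax} to these vectors. It selects at most $L_\eta$ points whose enlarged hull contains all the points. Hence at most $L_\eta$ points lie outside the enlarged hull of the others. Exchangeability gives (ii).
\end{proof}

\subsection{Recurrence of matrix powers}
A weakly damped matrix has many powers close to the identity, provided that distance is measured using its own later powers. Step~2 below is a power-sum estimate in the spirit of Tur\'an \cite{Turan1984}; we prove the form we need.

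\begin{lemma}[Recurrence]\label{lem:recur}
For $k\ge1$ and $0<\eta\le1/2$ there is an integer $M\le k(2/\eta)^{O(n)}$ with the following property. If every eigenvalue of $G\in\R^{n\times n}$ satisfies $|\lambda|^M\ge1/2$, then there are integers $1\le s_1<\cdots<s_k\le M$ such that
\[
G^{s_l}-I\in\eta\aco\{G,G^2,\ldots,G^M\},\qquad l=1,\ldots,k.
\]
\end{lemma}

\begin{proof}
Set $h=k\lceil(12/\eta)^n\rceil$, $p=2n^24^n$, $q=(n+1)p$ and $M=(2q+1)h$. The matrix $G$ is invertible, and its integer powers span at most $n$ dimensions.

\emph{Step 1.} Apply \eqref{eq:net} with $\eta/4$ to $G^0,\ldots,G^h$. Some $k+1$ exponents $j_0<\cdots<j_k$ are assigned to the same net point. Subtract and multiply by $G^{-j_0}$. With $s_l=j_l-j_0$, this gives
\begin{equation}
G^{s_l}-I\in\tfrac\eta2\aco\{G^s:|s|\le h\}. \label{eq:step1}
\end{equation}

\emph{Step 2.} Put $P=G^{2h}$. We claim that
\begin{equation}
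I\in2\aco\{P,\ldots,P^q\}. \label{eq:step2}
\end{equation}
The eigenvalues $\mu_i$ of $P^p$ have modulus at least $1/2$. The Cayley--Hamilton identity $\prod_i(I-\mu_i^{-1}P^p)=0$ gives $I=\sum_{i=1}^na_iP^{ip}$, with real $a_i$ and $\sum_i|a_i|\le3^n$. Let $\cK_j=\aco\{P^j,\ldots,P^q\}$. Multiplying the identity by $P^j$ for $0\le j<p$ shows that
\[
\cK_p\subseteq\cK_0\subseteq3^n\cK_p .
\]
Thus $\cK_0,\ldots,\cK_p$ have the same span, and in that span $\vol\cK_0\le3^{n^2}\vol\cK_p$.

If $P^j\notin2\cK_{j+1}$, then $\cK_{j+1}$ and $\frac34P^j+\frac14\cK_{j+1}$ are disjoint subsets of $\cK_j$, so $\vol\cK_j\ge(1+4^{-n})\vol\cK_{j+1}$. This cannot hold for all $j<p$, because $(1+4^{-n})^p\ge4^{n^2}$. Hence $P^j\in2\cK_{j+1}$ for some $j$. Multiplication by $P^{-j}$ proves \eqref{eq:step2}.

By \eqref{eq:step2}, every $G^s$ with $|s|\le h$ belongs to $2\aco\{G^h,\ldots,G^M\}$. Substitution in \eqref{eq:step1} completes the proof.
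\end{proof}

\subsection{Substituting future noise for past noise}
Call a real random variable \emph{$(\ell,p)$-concentrated} if it lies in some fixed closed interval of length $\ell$ with probability at least $1-p$. If a sum of two independent variables is $(\ell,p)$-concentrated, so is each summand, as one sees by conditioning on the other.

Let $Q(X;\ell):=\max_x\Pp\{x\le X\le x+\ell\}$. The Kolmogorov--Rogozin inequality \cite{Rogozin1961,Petrov1995} states that there is an absolute constant $C_R\ge1$ such that, for independent $X_l$ and $0<\eta\le1$,
\begin{equation}
Q\Bigl(\sum_lX_l;1\Bigr)\le\frac{C_R}{\eta}\Bigl(\sum_l\bigl(1-Q(X_l;\eta)\bigr)\Bigr)^{-1/2}. \label{eq:KR}
\end{equation}

Given $\gamma\in(0,1]$, we now fix
\begin{gather*}
\eta=\gamma/40,\qquad k_0=\lceil1/\eta\rceil,\qquad \kappa=6^{-n-3}/k_0,\\
k=\lceil4C_R^2/(\eta^2\kappa)\rceil,\qquad C_1=8(n+1)k_0,\qquad L=L_\eta,
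\end{gather*}
and take $M$ from Lemma~\ref{lem:recur}. Note that $k\ge k_0$. The numbers $1/\kappa$, $C_1$, $L$ and $M$ are all at most $(2/\gamma)^{O(n)}$, with an absolute constant in the exponent.

\begin{lemma}[Extension]\label{lem:extend}
Let $u<v$ be times such that $d=v-u$ satisfies $Md\le u$ and $2Md\delta\le1$. For $c\in\R^n$ write
\[
c^\top e_v=Y+\xi,\qquad Y:=c^\top F^de_u,
\]
and let $m$ be a median of $\xi$. If $\Pp\{Y\notin J\}\le\alpha$ for a unit interval $J$, then
\begin{align}
\Pp\{|\xi-m|>2\eta\}&\le\kappa+C_1\alpha, \label{eq:exta}\\
\Pp\{Y+\xi-m\notin J^{5\eta}\}&\le C_1\alpha. \label{eq:extb}
\end{align}
By rescaling, \eqref{eq:extb} holds for $J$ of any positive length.
\end{lemma}

\begin{proof}
We may assume $C_1\alpha<1$. Put $G=F^d$. Its eigenvalues satisfy $|\lambda|^M\ge(1-\delta)^{dM}\ge1/2$, so Lemma~\ref{lem:recur} supplies $s_1,\ldots,s_k$. The noise blocks
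\[
\zeta_j:=e_{v-jd}-Ge_{v-(j+1)d},\qquad j=0,\ldots,M,
\]
are i.i.d.\ and independent of $e_{u-Md}$. We have $\xi=c^\top\zeta_0$ and
\begin{equation}
Y=\sum_{j=1}^Mc^\top G^j\zeta_j+c^\top G^{M+1}e_{u-Md}. \label{eq:blocks}
\end{equation}
Every subsum of \eqref{eq:blocks} is $(1,\alpha)$-concentrated. In particular, so is $c^\top G^j\zeta_0$ for each $1\le j\le M$.

Define $\Delta_l(\zeta):=c^\top(G^{s_l}-I)\zeta$. By Carath\'eodory's theorem, $G^{s_l}-I$ is a combination of at most $n+1$ of the powers $G,\ldots,G^M$, with coefficients of absolute sum at most $\eta$. Hence there is an interval $D_l$ of length $\eta$ with
\begin{equation}
\Pp\{\Delta_l(\zeta_0)\notin D_l\}\le(n+1)\alpha. \label{eq:Delta}
\end{equation}
Put $\xi_l=c^\top G^{s_l}\zeta_{s_l}$ and $x_l=c^\top\zeta_{s_l}=\xi_l-\Delta_l(\zeta_{s_l})$. The $x_l$ are independent copies of $\xi$.

Since $Q(\sum_{l\le k}\xi_l;1)\ge1/2$, inequality \eqref{eq:KR} and the choice of $k$ show that some $\xi_l$ is $(\eta,\kappa)$-concentrated. By \eqref{eq:Delta}, $\xi$ is then $(2\eta,\kappa+(n+1)\alpha)$-concentrated. The corresponding interval has probability greater than $1/2$, so it contains $m$. Therefore
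\begin{equation}
\Pp\{|\xi-m|>2\eta\}\le\kappa+(n+1)\alpha, \label{eq:sharper}
\end{equation}
which implies \eqref{eq:exta}.

For $l\le k_0$, let $Y_l$ be obtained from \eqref{eq:blocks} by replacing $\zeta_{s_l}$ with $\zeta_0$. It has the same law as $Y$, and
\begin{equation}
Y_l=Y+\xi-x_l+\Delta_l(\zeta_0)-\Delta_l(\zeta_{s_l}). \label{eq:swap}
\end{equation}
Let $\Omega$ be the event that $\sum_{l\le k_0}\xi_l$ lies in its unit concentration interval and that, for all $l\le k_0$,
\[
Y_l\in J,\qquad \Delta_l(\zeta_0)\in D_l,\qquad \Delta_l(\zeta_{s_l})\in D_l.
\]
Then $\Pp(\Omega^c)\le(2n+4)k_0\alpha\le C_1\alpha/2<1/2$.

Let $\bar x$ be the average of $x_1,\ldots,x_{k_0}$. On $\Omega$, averaging \eqref{eq:swap} gives $Y+\xi-\bar x\in J^\eta$. Also on $\Omega$, $\bar x$ lies in a fixed interval $J'$ of length $1/k_0+\eta\le2\eta$. By \eqref{eq:sharper},
\[
\Pp\{|\bar x-m|>2\eta\}\le k_0\kappa+1/8<1/2.
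\]
So $J'$ meets $[m-2\eta,m+2\eta]$, and $|\bar x-m|\le4\eta$ throughout $\Omega$. Thus $Y+\xi-m\in J^{5\eta}$ on $\Omega$, proving \eqref{eq:extb}.
\end{proof}

The right side of \eqref{eq:extb} is linear in $\alpha$, with no additive term. This is what makes the results below uniform over risk levels and tail behaviors.

\section{From Marginal to Joint Safety}\label{sec:joint}
\subsection{Joint safety over one window}
Call $W=\{a,\ldots,b\}$, $a\ge1$, a \emph{short window} if $M(b-a)\le a$ and $2M(b-a)\delta\le1$. Lemma~\ref{lem:extend} applies to all $u<v$ in $W$, and its conclusions are trivial for $u=v$. If $b>a$, then $\delta\le1/2$ and $F$ is invertible. For a slab $\theta=(t,c,J)$ with $t\in W$, define
\[
Y_\theta(u):=c^\top F^{t-u}e_u,\qquad u\in W.
\]
Then $Y_\theta(t)=c^\top e_t$. For $u\le v$, the increment $Y_\theta(v)-Y_\theta(u)$ depends only on $w_u,\ldots,w_{v-1}$. Fix a median $m_\theta(u,v)$ of this increment.

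We use L\'evy's argument in the following form. For any family of slabs with times in $W$ and any compact intervals $J_\theta$,
\begin{multline}
\Pp\{\exists\theta:Y_\theta(t)\notin J_\theta\}\\
\le2\,\Pp\{\exists\theta:Y_\theta(b)-m_\theta(t,b)\notin J_\theta\}, \label{eq:levy}
\end{multline}
where $t$ denotes the time of $\theta$. Indeed, order a finite family by time. Partition the event on the left according to the first violated member and the side on which it is violated. The increment $Y_\theta(b)-Y_\theta(t)$ is independent of that part of the partition. With probability at least $1/2$ it lies weakly on the same side of its median, and then the event on the right occurs. The same proof applies when $Y_\theta(\cdot)$ is replaced by $Y_\theta(\cdot)-Y_\theta(a)$ on both sides.

\begin{proposition}[Window certificate]\label{prop:window}
For any family of slabs with times in a short window and marginal risks at most $\alpha$,
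\[
\Pp\{\exists(t,c,J):c^\top e_t\notin J^{7\eta}\}\le2LC_1\alpha.
\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:extb} from time $t$ to time $b$, with the functional $c^\top F^{t-b}$. For each slab,
\[
\Pp\{Y_\theta(b)-m_\theta(t,b)\notin J^{5\eta}\}\le C_1\alpha.
\]
All these constraints act on the single vector $e_b$. By Lemma~\ref{lem:static}(i), they hold simultaneously with $(J^{5\eta})^\eta\subseteq J^{7\eta}$ in place of $J^{5\eta}$, except with probability $LC_1\alpha$. Now use \eqref{eq:levy} with $J_\theta=J^{7\eta}$.
\end{proof}

\subsection{Joint safety over the horizon}
\begin{theorem}[Effective-horizon certificate]\label{thm:main}
Let Assumption~\ref{ass:iid} hold and let $\gamma\in(0,1]$. There is $C\le(2/\gamma)^{O(n)}$, depending only on $n$ and $\gamma$, such that every family $\cT$ of slabs with marginal risks at most $\alpha$ satisfies
\[
\Pp\{\exists(t,c,J)\in\cT:c^\top e_t\notin J^\gamma\}\le C\alpha\He .
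\]
In particular, $R(\cS^\gamma)\le C\alpha\He$ for every tube $\cS$ with section risks at most $\alpha$.
\end{theorem}

\begin{proof}
Starting at time $1$, form consecutive windows $\{a,\ldots,b\}$ with
\[
b-a=\Bigl\lfloor\frac1{2M(1/a+\delta)}\Bigr\rfloor,
\]
and truncate the last one at $H$. These windows are short and have $b\le2a$. Each untruncated window satisfies
\[
\sum_{t=a}^b\Bigl(\frac1t+\delta\Bigr)\ge\frac{b-a+1}{2}\Bigl(\frac1a+\delta\Bigr)\ge\frac1{4M}.
\]
There are therefore at most $1+4M\He\le5M\He$ windows. Summing Proposition~\ref{prop:window} over them gives $C=10LC_1M$. The tube statement follows by taking the slabs $(t,c,c^\top\cS_t)$.
\end{proof}

\subsection{A matching lower bound for every matrix}
The next construction uses the single-large-disturbance mechanism familiar from heavy-tailed linear processes \cite{DavisResnick1985}.

\begin{theorem}[Necessity of the effective horizon]\label{thm:lower}
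For every $F$ and $H$ there is a symmetric disturbance law such that, with $e_0=0$, the following holds. For each $\alpha\in(0,1)$, some tube $\cS$ with section risks at most $\alpha$ satisfies
\[
R(\cS^\gamma)\ge1-e^{-\alpha\He/15}\qquad\text{for all }\gamma\in[0,1].
\]
\end{theorem}

\begin{proof}
An eigenvalue of modulus $\rho$ gives a real invariant subspace $\cV$ of dimension one or two, with a Euclidean norm in which $\|Fx\|=\rho\|x\|$. Fix a unit vector $z\in\cV$. Let $w_t=\pm X_tz$, with independent fair signs and $\Pp\{X_t>x\}=x^{-\nu}$ for $x\ge1$. Take $\nu=1/2$ if $\rho\le1$. Otherwise take $\nu\in(0,1/2]$ with $\rho^{H\nu}\le2$.

Put $\sigma_t=\sum_{j=0}^{t-1}\rho^{j\nu}$. In the first case $\sigma_t\le t$ and $\delta\sigma_t\le2$. In the second case $\sigma_t\le2t$ and $\delta=0$. In both cases,
\[
1/\sigma_t\ge(1/t+\delta)/3.
\]
Let $\cS_t$ be the centered ball in $\cV$ of radius $\ell_t=(2\sigma_t/\alpha)^{1/\nu}$, and put $\ell_0=0$. For $y\ge0$ we have $\Ee\min\{1,yX_0\}\le y^\nu/(1-\nu)\le2y^\nu$. Hence
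\[
\Pp\{e_t\notin\cS_t\}\le\sum_{j<t}\Ee\min\{1,\rho^jX_0/\ell_t\}\le\alpha.
\]

The section $\cS_t^\gamma$ has radius at most $3\ell_t$, and $\rho\ell_{t-1}\le\ell_t$. Containment at times $t-1$ and $t$ therefore forces $X_{t-1}\le6\ell_t$. The events $\{X_{t-1}>6\ell_t\}$ are independent, with
\begin{equation}
\Pp\{X_{t-1}>6\ell_t\}=\frac{6^{-\nu}\alpha}{2\sigma_t}\ge\frac\alpha{15}\Bigl(\frac1t+\delta\Bigr). \label{eq:jump}
\end{equation}
The probability that none occurs is at most $e^{-\alpha\He/15}$.
\end{proof}

For fixed $n$ and $\gamma$, the worst-case joint risk of an enlarged tube is thus of order $\min\{1,\alpha\He\}$, uniformly in $F$, $H$ and $\alpha$.

\begin{remark}[Size of the constant]\label{rem:constant}
For $n\ge2$ and small $\gamma$, the form of $C$ is necessary. Take $F=I$, $w_t=0$, and $e_0$ uniform on $H$ unit vectors with pairwise distances at least $3\sqrt\gamma$. One can have $H\ge(c_0/\sqrt\gamma)^{n-1}$ for an absolute $c_0>0$. Let $\cS_t$ be the hull of all the vectors except the $t$-th. Distinct vectors have inner product at most $1-9\gamma/2$, so $\cS_t^\gamma$ still excludes the $t$-th. Then $\alpha=1/H$ and $R(\cS^\gamma)=1$, which forces $C\ge H/\ln(eH)$.
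\end{remark}

\section{Finite-Sample Certificate for Fully Fitted Tubes}\label{sec:data}
Let $\mathbf E^1,\ldots,\mathbf E^N$ be independent copies of $(e_1,\ldots,e_H)$. The smallest tube containing them is the \emph{hull tube},
\[
\widehat\cS_t:=\conv\{E^1_t,\ldots,E^N_t\}.
\]
Risks of data-dependent tubes refer to a fresh independent trajectory, conditionally on the data.

\begin{theorem}[Calibration complexity]\label{thm:data}
Let Assumption~\ref{ass:iid} hold and let $\gamma\in(0,1]$.

\emph{(i)} There is $C'\le(2/\gamma)^{O(n)}$, depending only on $n$ and $\gamma$, with the following property. Fix an integer $r\ge0$ and $\beta\in(0,1)$. With probability at least $1-\beta$, every tube $\cS$ that contains all but at most $r$ calibration trajectories satisfies
\begin{equation}
R(\cS^\gamma)\le C'\He\,\frac{r+\ln(e/\beta)}{N}. \label{eq:pac}
\end{equation}

\emph{(ii)} For every $F$ and $H$, under the law of Theorem~\ref{thm:lower},
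\[
R(\widehat\cS^\gamma)\ge1-e^{-\He/(240N)}
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
We first find $C_2\le(2/\gamma)^{O(n)}$ such that, for every $N$,
\begin{equation}
\Pp\{R(\widehat\cS^\gamma)\le C_2\He/N\}\ge1/2. \label{eq:half}
\end{equation}
Put $\alpha_0=\kappa/C_1$ and $N_0=\lceil2L/\alpha_0\rceil$. Since $\lceil\log_2(4H)\rceil\le5\He$, taking $C_2\ge5N_0$ makes \eqref{eq:half} trivial unless $N\ge N_0\lceil\log_2(4H)\rceil$. We assume this inequality.

\emph{Step 1: a coarse bound at all times.} Let $\cT_0$ be the deterministic family of all unit slabs with marginal risk at most $\alpha_0$. Call a unit slab $(t,c,J)$ a \emph{data slab} if $J\supseteq c^\top\widehat\cS_t^\eta$.

Fix $t$. By Lemma~\ref{lem:static}(ii) and Markov's inequality, the $\eta$-enlarged hull of $N_0$ samples has section risk at most $\alpha_0$ with probability at least $1/2$. Use $\lceil\log_2(4H)\rceil$ disjoint groups and a union bound over $t$. This gives an event $\Omega_0$ of probability at least $3/4$ on which every data slab belongs to $\cT_0$.

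\emph{Step 2: quiet trajectories.} Fix a short window $W=\{a,\ldots,b\}$. In this step, $\theta$ ranges over the slabs in $\cT_0$ with time $t\in W$. Call a trajectory \emph{quiet} if
\begin{equation}
|Y_\theta(t)-Y_\theta(a)-m_\theta(a,t)|\le8\eta\quad\text{for all }\theta. \label{eq:quiet}
\end{equation}
This event depends only on $w_a,\ldots,w_{b-1}$, so it is independent of $e_a$. We show that its probability is at least $3/4$.

The variable $Y_\theta(a)$ is an independent summand of $Y_\theta(t)$, so it is $(1,\alpha_0)$-concentrated. By \eqref{eq:exta},
\[
\Pp\{|Y_\theta(b)-Y_\theta(a)-m_\theta(a,b)|>2\eta\}\le2\kappa.
\]
These constraints all act on $e_b-F^{b-a}e_a$. By Lemma~\ref{lem:static}(i) with parameter $1/2$, they hold simultaneously with $4\eta$ in place of $2\eta$, except with probability $2\kappa\,6^{n+1}\le1/8$. Put $\tilde m_\theta=m_\theta(a,b)-m_\theta(t,b)$. The increment version of \eqref{eq:levy} yields
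\[
\Pp\{\exists\theta:|Y_\theta(t)-Y_\theta(a)-\tilde m_\theta|>4\eta\}\le1/4.
\]
In particular, each median $m_\theta(a,t)$ is within $4\eta$ of $\tilde m_\theta$. So \eqref{eq:quiet} holds with probability at least $3/4$.

\emph{Step 3: one hull controls the window.} Let $\cK$ be the convex hull of the points $E_a^i$ of the quiet calibration trajectories. Let $\alpha_W$ be the conditional probability that $e_a\notin\cK^\eta$, with $\alpha_W=1$ if none is quiet. Given the set of quiet indices, these points are i.i.d.\ copies of $e_a$. Their number $N_q$ is binomial with success probability at least $3/4$. Lemma~\ref{lem:static}(ii) gives
\begin{equation}
\Ee\alpha_W\le L\,\Ee\frac1{N_q+1}\le\frac{2L}{N}. \label{eq:alphaW}
\end{equation}

Now fix data in $\Omega_0$ and a data slab $\theta=(t,c,J)$ with $t\in W$. Every calibration trajectory satisfies this slab, so \eqref{eq:quiet} gives
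\[
c^\top F^{t-a}\cK+m_\theta(a,t)\subseteq J^{8\eta}.
\]
We use \eqref{eq:compose} and $\eta\le1/40$ in the next three inclusions. For a fresh trajectory,
\[
Y_\theta(a)+m_\theta(a,t)\in(J^{8\eta})^\eta\subseteq J^{10\eta}
\]
except with probability $\alpha_W$. By \eqref{eq:extb} from time $a$ to time $t$,
\[
c^\top e_t\in(J^{10\eta})^{5\eta}\subseteq J^{20\eta}
\]
except with probability $C_1\alpha_W$. By Proposition~\ref{prop:window},
\[
c^\top e_t\in(J^{20\eta})^{7\eta}\subseteq J^{34\eta}
\]
simultaneously for all data slabs in $W$, except with probability $2LC_1^2\alpha_W$. By separation, these constraints imply $e_t\in(\widehat\cS_t^\eta)^{34\eta}\subseteq\widehat\cS_t^\gamma$ for all $t\in W$.

Sum over the at most $5M\He$ windows from Theorem~\ref{thm:main}. On $\Omega_0$,
\[
R(\widehat\cS^\gamma)\le2LC_1^2\sum_W\alpha_W.
\]
By \eqref{eq:alphaW} and Markov's inequality, the right side exceeds $80L^2C_1^2M\He/N$ with probability at most $1/4$. This proves \eqref{eq:half}.

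\emph{Step 4: confidence and discards.} Let $g=4r+\lceil8\ln(e/\beta)\rceil$ and $C'=18C_2$. If $N<g$, then \eqref{eq:pac} is trivial. Otherwise form $g$ disjoint groups of size $\lfloor N/g\rfloor\ge N/(2g)$. Call a group good if its enlarged hull tube has risk at most $2gC_2\He/N$. By \eqref{eq:half} and Hoeffding's inequality, more than $g/4\ge r$ groups are good, except with probability $e^{-g/8}\le\beta$. A tube that omits at most $r$ trajectories then contains a whole good group, and hence the hull tube of that group. Since $g\le9(r+\ln(e/\beta))$, part (i) follows.

For (ii), take the tube $\cS$ of Theorem~\ref{thm:lower} with $\alpha=1/(8N)$, and set $\widehat\cS_0=\cS_0=\{0\}$. Call $t$ regular if $\widehat\cS_t\subseteq\cS_t$ and $\widehat\cS_{t-1}\subseteq\cS_{t-1}$. Each $t$ is irregular with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ the regular times carry at least half of $\sum_t(1/t+\delta)$. At a regular time, the event in \eqref{eq:jump} forces a fresh trajectory to leave $\widehat\cS^\gamma$. Independence of these events gives (ii).
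\end{proof}

For fixed $n$, $\gamma$ and $\beta<1/2$, the enlarged hull tube therefore has worst-case sample size $\Theta(\He/\eps)$ at risk $\eps\le1/2$. The lower bound concerns this fully fitted tube; a tube of fixed shape can be calibrated with fewer samples. We do not claim that the dependence on $r$ or $\beta$ is optimal.

\begin{remark}[Use in collective tube MPC]
Part (i) holds simultaneously for all tubes. It therefore covers the mixed-integer and greedy designers of \cite{CalafioreCT} without a boundary or compression property, provided that $K$ is fixed beforehand and the output is enlarged. Suppose the controller uses sections containing $\cS_t^\gamma$ that meet the shift-compatibility and terminal conditions of \cite{CalafioreCT}. By \cite[Sec.~V]{CalafioreCT}, when the current problem is feasible, tube containment implies that the plan meets all state and input constraints and that the next problem is feasible. For a fresh error trajectory, \eqref{eq:pac} thus bounds the probability that either conclusion fails.
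\end{remark}

\section{Tubes Without Enlargement}\label{sec:sqrt}
When $\gamma=0$, the risk obeys a different law. We consider disturbances that are symmetric about the origin and infinitely divisible. This class includes centered Gaussian, Student-$t$ and Laplace laws, and symmetric stable and compound Poisson laws \cite{Sato1999}.

\begin{theorem}[Square-root law]\label{thm:sqrt}
\emph{(i)} Under Assumption~\ref{ass:iid}, let $w_t$ and $e_0$ be symmetric and infinitely divisible ($e_0=0$ is allowed). Consider any family of constraints $c^\top e_t\le q$ with $1\le t\le H$, each violated with probability at most $\alpha$. Their joint violation probability is at most $C_n\He\sqrt\alpha$, where $C_n\le e^{O(n)}$. Consequently, every tube with section risks at most $\alpha$ satisfies
\[
R(\cS)\le\min\{1,\;H\alpha,\;C_n\He\sqrt\alpha\}.
\]

\emph{(ii)} For every $F$ with $\delta>0$, every $H$ and every $\alpha\in(0,1)$, there are such a disturbance law and a tube with section risks at most $\alpha$ for which, with $e_0=0$,
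\[
R(\cS)\ge\tfrac12\bigl(1-e^{-H\min\{\alpha,\,\delta\sqrt\alpha\}/4}\bigr).
\]
\end{theorem}

\begin{proof}
For (i), assume $\alpha<1/2$. Each $c^\top e_t$ is symmetric and infinitely divisible, so $q\ge0$ and $\Pp\{|c^\top e_t|>q\}\le2\alpha$. Put $x=767/768$. By Lemma~\ref{lem:push} in the Appendix, the slab $(t,c,[-xq,xq])$ has marginal risk at most $2304\sqrt{2\alpha}$; for $q=0$ this is immediate. With $\gamma=1/1536$, its enlarged interval lies in $[-q,q]$. Theorem~\ref{thm:main} gives the first claim. The second follows by taking supporting half-spaces and comparing with Boole's inequality.

For (ii), take $\cV$ and $z$ as in Theorem~\ref{thm:lower}, and put $\omega=\frac14\min\{\alpha,\delta\sqrt\alpha\}$. Let $w_t$ be the sum of a Poisson$(\omega)$ number of independent jumps $\pm z$ with fair signs. Let every $\cS_t$ be the centered ball of radius $\rho=1-\delta$ in $\cV$.

At the first step with a jump, there is exactly one jump with conditional probability $\omega/(e^\omega-1)\ge1/2$. The error then has norm $1>\rho$. Hence $R(\cS)\ge\frac12(1-e^{-\omega H})$.

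It remains to bound the section risks. For $\rho=0$ they are at most $\omega$, so let $\rho>0$. Write $N_j$ for the number of jumps in $w_{t-1-j}$, so that $\|e_t\|\le\sum_j\rho^jN_j$. Classify a violation by the smallest $j$ with $N_j\ge1$. The cases $j\le1$ contribute at most $2\omega$. For $j\ge2$, use the Poisson identity $\Ee[N_jf(N_j-1)]=\omega\Ee f(N_j)$. The contribution is at most
\begin{align*}
\omega\,\Pp\Bigl\{\sum_{i\ge j}\rho^iN_i>\rho-\rho^j\Bigr\}
&\le\omega^2\sum_{i\ge j}\Bigl(\frac{\rho^i}{\rho-\rho^j}\Bigr)^{1/2}\\
&\le\frac{2\omega^2}{\delta}\bigl(e^{\delta(j-1)}-1\bigr)^{-1/2}.
\end{align*}
The first inequality is Markov's inequality for the square root of the sum. Since $\int_0^\infty(e^{\delta s}-1)^{-1/2}ds=\pi/\delta$, the section risk is at most $2\omega+2\pi\omega^2/\delta^2\le\alpha$.
\end{proof}

When $\delta H\ge\ln(eH)$, the two parts match. For fixed $n$, the worst-case joint risk in this class is then of order $\min\{1,H\alpha,\delta H\sqrt\alpha\}$.

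\begin{remark}[Symmetry cannot be dropped]
Take the double integrator $F=\bigl[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr]$, with $e_0=0$ and $w_t=N_t(1,-1)^\top$, where $N_t$ is Poisson and $\Pp\{N_t\ge1\}=\alpha$. The position error is $\sum_{j<t}(1-j)N_{t-1-j}$. It can be positive only if $N_{t-1}\ge1$, and it is positive just after the first jump. The constraints that the position error be nonpositive thus have marginal risks at most $\alpha$ and joint risk $1-(1-\alpha)^H$, although $\He\le\ln(eH)$.
\end{remark}

\section{Discussion}\label{sec:discussion}
The results say when the dynamics alone make a union bound wasteful. In fixed dimension, and with a fixed relative margin, the number of facets contributes only a bounded factor. The number of steps is replaced by $\He$, which is much smaller than $H$ when the horizon is long and no mode decays quickly on the sampling scale. If even one mode does, Theorem~\ref{thm:lower} shows that Boole's factor $H$ has the correct worst-case order. A larger gain from collective calibration must then come from the particular disturbance law or constraints.

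Several matters remain open. The constants would have to be reduced for specific tube families before the bounds could set operating margins, and Remark~\ref{rem:constant} limits what is possible in general. We have not bounded the further enlargement needed for shift compatibility. Finally, Lemma~\ref{lem:extend} relies on linearity and on identically distributed noise blocks, so nonlinear dynamics and state-dependent disturbances are not covered.

\section{Conclusion}\label{sec:conclusion}
For linear error dynamics with arbitrary i.i.d.\ disturbances, one spectral quantity determines two worst-case costs: passing from marginal to joint safety, and calibrating the hull tube. Both are of order $\He$ when the dimension and a positive relative enlargement are fixed. Without enlargement, symmetric infinitely divisible disturbances obey a square-root law.

\appendices
\section{A Tail Inequality for Infinitely Divisible Laws}
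\begin{lemma}\label{lem:push}
Let $Y$ be real, symmetric and infinitely divisible, with $\Pp\{|Y|>1\}\le\alpha$. For $h=768$,
\[
\Pp\{|Y|>1-1/h\}\le3h\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
Write $Y=X_1+\cdots+X_h$ with i.i.d.\ symmetric infinitely divisible terms. Put $x=1-1/h$, $p=\Pp\{Y>x\}$ and $\alpha'=\Pp\{|X_1|>2/h\}$.

The average of the variables $Y-X_i$ is $xY$. Hence $\Pp\{Y-X_1>x^2\}\ge p/h$. Since $x^2+2/h\ge1$, independence and symmetry give
\begin{equation}
p\,\alpha'\le h\alpha. \label{eq:pushA}
\end{equation}

We next prove
\begin{equation}
p\le(2h+4)\alpha'. \label{eq:pushB}
\end{equation}
This is trivial if $\alpha'>1/32$. If $\alpha'=0$, then $X_1$ is bounded and infinitely divisible, hence zero, and $p=0$. In the remaining case, let $Z$ be a symmetric L\'evy process with $Z_1$ distributed as $hX_1/2$. L\'evy's inequality gives $\Pp\{\sup_{s\le1}|Z_s|>1\}\le2\alpha'$.

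A jump of size greater than $2$ before time $1$ implies this event. Let $\bar Z$ be $Z$ with all such jumps removed. Then $\Pp\{\bar Z_1\ne Z_1\}\le2\alpha'$ and $\Pp\{\sup_{s\le1}|\bar Z_s|>1\}\le2\alpha'$. We apply the standard stopping-time iteration, as in \cite{HJ1974}. Restart $\bar Z$ whenever it has moved by more than $1$. Each such displacement is at most $3$, so
\[
\Pp\{|\bar Z_1|>3j\}\le(2\alpha')^j,\qquad j\ge1.
\]
Choose $\tau$ with $e^{3\tau}=1/(4\alpha')$, so that $\tau\ge\ln2$. Then
\[
\Ee e^{\tau\bar Z_1}\le\sum_{j\ge0}e^{3\tau(j+1)}(2\alpha')^j=2e^{3\tau}\le e^{4\tau}.
\]
By symmetry and the L\'evy--Khintchine formula, $\Lambda(s)=\ln\Ee e^{s\bar Z_1}$ is a nonnegative multiple of $s^2$ plus an integral of $\cosh(sy)-1$ against a positive measure. Thus $\Lambda(\tau/32)\le\Lambda(\tau)/32^2\le\tau/256$.

The event $Y>x$ requires the $h$ copies $hX_i/2$ of $Z_1$ to have sum greater than $h/4$. Truncating them and applying Chernoff's bound at $\tau/32$ gives
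\[
p\le2h\alpha'+e^{-h\tau/128+h\tau/256}=2h\alpha'+4\alpha',
\]
which is \eqref{eq:pushB}. Together, \eqref{eq:pushA} and \eqref{eq:pushB} yield $p^2\le h(2h+4)\alpha$, and so $2p\le3h\sqrt\alpha$.
\end{proof}

\end{document}
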